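# DOUBLE DECOMPOSITION OF A LINEAR PROGRAMME

Claude

*Autonomous unpublished manuscript*

## A counterexample to finite convergence, and a finite process with a separate column bound for each master

**Abstract.** — *Kronsjö asserted that a linear programme, decomposed into a primal master, a dual master and a common subproblem, is solved in finitely many simultaneous or sequential iterations. We show that his simultaneous iterations can run for ever. We then keep the two masters and the subproblem, and change the prices and quantities which the masters announce.*

*Consider a programme in his bounded (extended) form, with m joining constraints and n joining activities. Accuracy ε is reached with O(m log(R/ε)) primal columns and O(n log(R/ε)) dual columns, where R bounds the variation of a column. Thus neither master pays for the dimension of the other. A randomized version always ends with both masters exactly optimal. For integer data its expected column counts are O(m log(NΔ)) and O(n log(NΔ)), where N is the number of rows and columns and Δ bounds the data and the denominators of the basis inverses.*

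*Among methods which see only the columns, the total is optimal in the worst case up to a constant factor (in the exact case, when Δ ≥ m + n). We count columns and subproblem solutions, not arithmetic operations.*

In the double decomposition of Pigot and Kronsjö [1], one master sets prices, another sets quantities, and a common subproblem reacts to both. The convergence theorem in section 3 of Kronsjö's paper gives no rate. His summary and introduction add that the number of iterations is finite. The present investigation corrects this assertion and replaces the theorem by a quantitative one. It rests on the following points:

i) that strict improvement of both masters at every iteration does *not* imply termination (section 1);

ii) that a response of the subproblem can be charged to *one* master alone, so that each master has *its own* bound on the number of columns, even when the subproblem is solved inexactly (section 2);

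iii) that, for integer data, exact optimal prices and quantities can be recovered, and both masters made exactly optimal, without losing this separation (sections 3 to 5);

iv) that the sum of the two bounds cannot be improved in order (section 6).

Finite convergence is known for the cross decomposition of Van Roy and Holmberg [2], whose subproblems have only the prices or only the quantities fixed. The decomposition considered here was treated as a saddle point problem by Cox, using accuracy certificates [3].

The best general bound we know for such problems is that of Jiang, Lee, Song and Wong [4]. They localize prices and quantities together in dimension m + n, and use O((m+n) log((m+n)/ε)) subgradients *of each kind* in a normalized problem. Nesting one cutting plane method in another keeps one count small, but raises the other to order mn log²(1/ε). Fomin and Gasnikov [5] count the two kinds separately and avoid accurate inner solutions, for functions which are smooth and strongly convex in one block. Theorem 2 below obtains the factor m for one kind and the factor n for the other simultaneously, with no smoothness or strong convexity.

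Exact solutions from oracles go back to Grötschel, Lovász and Schrijver. For a single direction of decomposition in dimension n, Dadush, Végh and Zambelli [6] need O(n² log(n/δ)) calls, with a different condition number δ and with real data. Theorem 3 concerns both directions at once.

The tools are borrowed. They are centres of gravity [7], levels and projections [8], random isolation [9], the enlargement of a localization set by a ball [10], and string guessing for lower bounds [11].

## 0. THE PROBLEM

Kronsjö reduces any linear programme to at most three programmes with finite optima, and extends each by artificial variables and sufficiently large bounds. We work throughout with the extended form

$$\min\{\bar sa+\bar ub+By+Cz \mid a+Ky+Lz\ge P,\ \ b+Dy+Mz\ge Q,\ \ a,b\ge0,\ \ 0\le y\le\bar y,\ \ 0\le z\le\bar z\}\tag{1}$$

and its dual

$$\max\{sP+uQ-q\bar y-r\bar z \mid sK+uD-q\le B,\ \ sL+uM-r\le C,\ \ q,r\ge0,\ \ 0\le s\le\bar s,\ \ 0\le u\le\bar u\}.\tag{2}$$

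The activities and constraints which he keeps inside the masters are included here among the y and among the rows of the second group. All barred vectors are positive. The first group has m ≥ 1 rows, and z has n ≥ 1 components. Put S = [0, s̄] and Z = [0, z̄], and let v be the optimal value.

After a change of sign, (2) has the form (1), with s and z exchanged. Every statement about one direction therefore has a mirror image.

For (z, s) ∈ Z × S the **common subproblem** is

$$\min\{\bar ub+(B-sK)y \mid b+Dy\ge Q-Mz,\ b\ge0,\ 0\le y\le\bar y\}.$$

Its dual is

$$\max\{u(Q-Mz)-q\bar y \mid uD-q\le B-sK,\ q\ge0,\ 0\le u\le\bar u\}.$$

Let φ(z, s) be their common value plus Cz + s(P − Lz). This function is convex and polyhedral in z, and concave and polyhedral in s.

A feasible solution (b, y) gives a **primal column**, and a feasible solution (u, q) gives a **dual column**. We write these as affine functions:

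$$F_i(s')=\bar ub+By+Cz+s'(P-Ky-Lz)\ \ge\ \varphi(z,s'),$$

$$G_j(z')=sP+uQ-q\bar y+(C-sL-uM)z'\ \le\ \varphi(z',s).$$

For optimal solutions, equality holds at s′ = s and z′ = z. Let F be the minimum of the primal columns entered so far, and G the maximum of the dual columns. The **primal and dual masters** have the values

$$f=\max_S F,\qquad h=\min_Z G .$$

By duality, f is the least cost in (1) attainable by a convex combination of the proposals (b, y, z), completed by a suitable a. The mirror statement holds for h. Hence f ≥ v ≥ h. If f − h ≤ ε, the weights of the masters give ε-optimal feasible solutions of (1) and (2).

We also put Φ(z) = max_S φ(z, ·), which is the least cost in (1) for given z. Distances and |·| are Euclidean. Equations are numbered within sections, so that 0-(1) denotes (1) above.

## 1. THE ORIGINAL PROCESS NEED NOT TERMINATE

In Kronsjö's process the masters announce their simplex multipliers. For optimally solved masters these are a maximizer of F and a minimizer of G.

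**Theorem 1.** *Let Δ ≥ 3 be odd. Consider*

$$\min\{y+z\mid y\ge1,\ z\ge1\},$$

*with y ≥ 1 as joining constraint, z as joining activity, s̄ = z̄ = 2 and ū = ȳ = Δ. Start Kronsjö's process at z = 2, s = 0, with simultaneous iterations and all problems solved optimally.*

*Then both masters improve strictly at every iteration, but f > v > h for ever. Moreover f − h > 1 during the first Δ/2 iterations.*

**Proof.** The optimum is y = z = s = u = 1, strictly within the bounds, and v = 2. Suppose that the subproblem is solved at z = 1 + x, s = 1 − x with x ≠ 0. Its primal and dual solutions are unique:

- for x > 0, they are y = b = u = q = 0;
- for x < 0, they are y = u = Δ and b = q = −x.

The resulting columns are

$$F_i(1-x')=2-\lambda(x'-x),\qquad G_j(1+x')=2+\lambda(x'-x),$$

where λ = 1 if x > 0 and λ = 1 − Δ if x < 0. Both masters therefore minimize the same function of x′ on [−1, 1].

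The first two points are x = 1 and x = −1. Thereafter let x⁻ < 0 < x⁺ be the points visited so far which are nearest to 0 on each side. The masters minimize max{x′ − x⁺, (1−Δ)(x′ − x⁻)}. The unique minimizer and the values are

$$x=\frac{x^++(\Delta-1)x^-}{\Delta},\qquad f-2=2-h=\Big(1-\frac1\Delta\Big)(x^+-x^-)>0 .$$

By induction x is an odd integer divided by a power of Δ, so x ≠ 0. It replaces x⁻ or x⁺, and both masters improve strictly.

Each time, the subproblem has φ = 2. The quantities f − φ and φ − h, which Kronsjö calls df′ and dh′, are thus both positive. His conditions 3-(24) and 3-(26) for entering the masters hold, and no compulsory transfer arises.

Finally, as long as x⁺ = 1 we have 1 − x = (1 − 1/Δ)(1 − x⁻). Take t < Δ/2 iterations after the first two. Then 1 − x⁻ = 2(1 − 1/Δ)^t > 1, and so f − h > 4/3. ∎

The usual finiteness argument fails because a primal column contains the current z. The columns are therefore not drawn from a finite set of vertices.

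## 2. A PROCESS IN WHICH EACH MASTER HAS ITS OWN BOUND

Call a point of a convex body **central** if every closed half-space containing it contains at least one third of the volume. The centre of gravity is central, since Grünbaum's theorem [7] gives the fraction 1/e for it.

The process runs in phases.

**0. Initiation.** Solve the subproblem optimally at any point, and enter both columns.

**GC. General control.** At the start of phase k the masters exchange their values f_k and h_k. If g_k = f_k − h_k ≤ ε, stop. Otherwise fix the levels

$$\alpha_k=f_k-g_k/3,\qquad \beta_k=h_k+g_k/3 .$$

Repeat steps 1 to 3 until f ≤ f_k − g_k/6 or h ≥ h_k + g_k/6. Each master can recognize its own condition, so no values pass between them within a phase.

**1. Primal master.** At the start of the phase, and after each new primal column, announce a price s by one of two rules, fixed in advance.

- *Central rule:* s is a central point of {s ∈ S : F(s) ≥ α_k}.
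- *Projection rule:* s is the projection of the previous price on {s ∈ S : F(s) ≥ α_k + g_k/6}.

**2. Dual master.** In parallel, announce z by the mirror image of either rule. The sets used are {G ≤ β_k} and {G ≤ β_k − g_k/6}, respectively.

**3. Common subproblem and transfer.** Work on the subproblem at (z, s) until it yields

$$\text{a primal column with } F_i(s)\le\alpha_k\qquad\text{or}\qquad\text{a dual column with } G_j(z)\ge\beta_k .$$

Enter that column. If both are available, enter either or both.

Step 3 can always be completed. Indeed F_i(s) − G_j(z) is the duality gap of the subproblem, and one of the tests holds once this gap is at most α_k − β_k = g_k/3. This alternative is a form of Kronsjö's identity 3-(18).

**Theorem 2.** *Let the data be real. Suppose that every column entered varies by at most R over its box, and let 0 < ε ≤ R. However the dual master chooses its points in Z, the number of primal columns is at most*

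$$30\,m\ln(6R/\varepsilon)\qquad\text{under the central rule,}$$

$$6\ln(6R/\varepsilon)+120\,(\Lambda/\varepsilon)^2\qquad\text{under the projection rule.}$$

*Here Λ is the diameter of S times a bound on the norms of the gradients of the primal columns.*

*The mirror bounds, with n and Z, hold for the dual columns. If each master follows one of the rules, the process therefore stops with f − h ≤ ε. The number of subproblem solutions is at most the sum of the two bounds.*

**Proof.** Consider any finite initial part of the run. Suppose that it has iterations in T phases, and that p_k primal columns are entered in phase k. Write ℓ = ln(6R/ε).

*The number of phases.* We have g_1 ≤ 2R, g_{k+1} ≤ (5/6)g_k and g_T > ε. Hence

$$T\le 1+\frac{\ln(2R/\varepsilon)}{\ln(6/5)}\le 5.5\,\ell-5 .\tag{1}$$

*Central rule: progress within a phase.* Let V_k be the volume of {s ∈ S : F ≥ α_k} at the start of phase k. Let F⁻ be the function F just before the last iteration of that phase, and let ŝ maximize F⁻. The phase had not yet ended, so

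$$F^-(\hat s)>\alpha_k+g_k/6 .\tag{2}$$

A primal column entered before that iteration is not constant, since otherwise it would have ended the phase. It satisfies F_i(s) ≤ α_k at a central point s, so it removes at least a third of the volume. Thus

$$\operatorname{vol}\{F^-\ge\alpha_k\}\le(2/3)^{p_k-1}V_k .\tag{3}$$

*Central rule: change of level.* The other master may cause the level to fall. However,

$$\alpha_{k+1}\ge h_{k+1}\ge h_k=\alpha_k-2g_k/3 .$$

If F⁻(s) ≥ α_{k+1}, then concavity and (2) give

$$F^-\big(\tfrac45\hat s+\tfrac15 s\big)\ge\alpha_k+\tfrac45\cdot\tfrac{g_k}6-\tfrac15\cdot\tfrac{2g_k}3=\alpha_k .$$

Since F ≤ F⁻ from then on,

$$V_{k+1}\le5^m\operatorname{vol}\{F^-\ge\alpha_k\}.\tag{4}$$

The loss in (4) involves m only. This is what separates the two counts.

*Central rule: the last phase.* The function F⁻ varies by at most R on S. By (2), the contraction of S towards ŝ with ratio g_T/(6R) lies in {F⁻ ≥ α_T}. Combining this with (3), (4) and V_1 ≤ vol S, we obtain

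$$(\varepsilon/6R)^m\le5^{m(T-1)}(2/3)^{\sum_k(p_k-1)} .$$

By (1), the number of primal columns, including the initial one, is therefore

$$1+\sum_kp_k\le1+T+\frac{m\,\big((T-1)\ln5+\ell\big)}{\ln(3/2)}\le30\,m\ell .$$

*Projection rule.* Let s¹, …, s^p be the prices at which the p = p_k columns of phase k are entered. The column entered at s^l is at most α_k there, and is at least α_k + g_k/6 at s^{l+1}. Hence

$$|s^{l+1}-s^l|\ge \frac{g_k\operatorname{diam}S}{6\Lambda}.$$

The sets onto which we project decrease during the phase, so all those used up to s^p contain s^p. Therefore

$$|s^{l+1}-s^p|^2\le|s^l-s^p|^2-|s^{l+1}-s^l|^2 .$$

Summation gives p_k ≤ 1 + 36Λ²/g_k². Since g_{T−j} > (6/5)^j ε, we have Σ g_k⁻² ≤ (36/11)ε⁻². With (1), this proves the second bound.

Every iteration enters at least one column, which proves the last assertion. ∎

The masters need not use the same rule. With few joining activities and very many joining constraints, O(n log(R/ε) + (Λ/ε)²) subproblem solutions suffice. The two costs are added, whereas nesting multiplies them.

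**Corollary.** *Let Z ⊂ ℝⁿ and S ⊂ ℝᵐ be convex bodies, and let φ be a continuous convex-concave function on Z × S. Suppose that an oracle supplies its values, its subgradients in z and its supergradients in s. Suppose also that the corresponding linearizations vary by at most R ≥ ε over Z and S, respectively.*

*Then a pair with duality gap at most ε is found with 30n ln(6R/ε) subgradients, 30m ln(6R/ε) supergradients and 30(m+n) ln(6R/ε) values.*

**Proof.** Use the linearizations as columns. In step 3 evaluate φ(z, s). Request a supergradient if the value is at most α_k, and a subgradient otherwise.

By the minimax theorem there are weights t_i with f = max_S Σ t_iF_i. Convexity gives max_S φ(Σ t_i z^i, ·) ≤ f, where z^i is the quantity used for column i. The mirror statement holds for h. In particular f ≥ h, and the proof of Theorem 2 applies unchanged. ∎

## 3. RECOVERING EXACT QUANTITIES AND PRICES

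Let N be the number of rows plus the number of columns of the matrix

$$\begin{pmatrix}K&L\\ D&M\end{pmatrix}.$$

Adding a zero row and column if necessary, we take N ≥ 4.

In this section and the next, all data of 0-(1), including the bounds, are integers. We let **Δ** be an integer with two properties:

- every datum has absolute value at most Δ;
- the inverse of each nonsingular square submatrix of the above matrix has a common denominator at most Δ.

By Cramer's rule, the greater of the largest absolute datum and the largest absolute subdeterminant will do. We fix an integer Γ ≥ 4NΔ, and write Z\* for the polytope of optimal quantities.

**Lemma 1.**

(a) *Every vertex of 0-(1) has a common denominator at most Δ. If κz is integral for a positive integer κ, every basic solution (b, y) of the subproblem at z has a common denominator κκ′ with κ′ ≤ Δ.*

(b) *For z ∈ Z we have Φ(z) − v ≥ Γ⁻³ dist(z, Z\*).*

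(c) *Let z\* be a vertex of Z\*, and put S⁰ = {s ∈ S : φ(z\*, s) = v}. Then each vertex of S⁰ has a common denominator at most Δ. For s ∈ S we have v − φ(z\*, s) ≥ Γ⁻³ dist(s, S⁰).*

**Proof.** (a) At a vertex, take the columns whose variables lie strictly between their bounds. Take the rows which are tight and have a zero artificial variable. This submatrix has independent columns, since a null vector would give a feasible segment with the vertex in its interior, after adjustment of the positive artificial variables.

The variables in question therefore solve a nonsingular square subsystem with integer right-hand side. Each artificial variable is zero or equals the residual of its row. The subproblem is treated in the same way after multiplication by κ.

(b) By (a), a non-optimal vertex costs at least v + Δ⁻². Write a cheapest solution with the given z as a convex combination of vertices plus a ray. The ray increases only a and b, and has nonnegative cost. So the non-optimal vertices have total weight at most Δ²(Φ(z) − v).

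Replacing them by an optimal vertex moves z by at most this weight times diam Z ≤ √N Δ. Finally √N Δ³ ≤ Γ³.

(c) The point z\* is part of an optimal vertex. Hence κz\* and κv are integral for some κ ≤ Δ. Consider the maximization of

$$Cz^*+s(P-Lz^*)+u(Q-Mz^*)-q\bar y$$

over all (s, u, q) with s ∈ S and (u, q) feasible for the dual subproblem at s. For fixed s the maximum is φ(z\*, s), and the overall maximum is v.

As in (a), the vertices of this polyhedron have common denominators at most Δ. A non-optimal vertex therefore has value at most v − Δ⁻². The set S⁰ is the projection of the bounded optimal face. The argument of (b) now applies. ∎

**Lemma 2.** *Put θ = Γ⁻⁴. Choose the n components of π independently and uniformly from {θ, 2θ, …, 1}. Let z̃ belong to a Γ⁻¹⁰-optimal feasible solution of 0-(1) with C replaced by C + θπ.*

*Round each component of z̃ to the nearest fraction in its interval with denominator at most Γ/2. Except for a set of π of probability at most 2nΔ³θ, the result is a vertex of Z\*.*

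**Proof.** Fix all components of π except π_l. The minimum of πz over Z\* is a concave piecewise linear function of π_l. Its slopes are fractions in [0, Δ] with denominators at most Δ. Distinct slopes differ by at least Δ⁻², so there are at most Δ³ breakpoints. The probability that π_l is at distance less than θ from a breakpoint is at most 2Δ³θ.

Suppose that this happens for no l, and let the vertex z\* minimize πz on Z\*. It then also minimizes (π ± θe_l)z for every unit coordinate vector e_l. Hence

$$\pi(z-z^*)\ge\theta\|z-z^*\|_\infty\qquad(z\in Z^*).$$

Let z′ be the point of Z\* nearest to z̃. We have Φ(z̃) + θπz̃ ≤ v + θπz\* + Γ⁻¹⁰. Lemma 1(b) then gives

$$(\Gamma^{-3}-\theta\sqrt n)\,|\tilde z-z'|+\theta^2\|z'-z^*\|_\infty\le\Gamma^{-10}.$$

Both coefficients are at least Γ⁻⁸, so ‖z̃ − z\*‖_∞ ≤ Γ⁻². Distinct fractions with denominators at most Γ/2 differ by at least 4Γ⁻². The rounding therefore returns z\*. ∎

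The vector C does not occur in the common subproblem. The perturbation is therefore carried out by the masters alone.

## 4. MAKING A MASTER EXACTLY OPTIMAL

Even when z\* and v are known, the primal master still needs columns which combine into an exactly optimal solution. We obtain them without drawing any dual column. The first lemma is purely geometric, and 𝔹 denotes the unit ball.

**Lemma 3.** *Let 0 < ρ ≤ 1. Let V be an unknown subspace of ℝᵏ with orthogonal projection Π, and let d° ∈ 𝔹 be an unknown vector orthogonal to V. Suppose that for every d an oracle returns a vector w = w(d) such that*

(a) *|w| ≤ 1;*

(b) *w·d ≤ −ρ|Πd|;*

(c) *either w ∈ V or w·d° ≥ ρ.*

*Then at most 24k ln(36k/ρ) calls suffice to obtain vectors whose convex hull contains 0.*

**Proof.** Put η = ρ/(18k). Some of the returned vectors will be *marked*. We maintain two convex bodies:

$$\mathcal K=\{d\in\mathbb B: w\cdot d\ge-\eta^2\text{ for all returned }w\},$$

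$$\mathcal E=\{d\in\mathbb B: w\cdot d\ge0\text{ for all marked }w\}+\eta\mathbb B .$$

Both bodies can only decrease. We always have η²𝔹 ⊂ 𝒦 ⊂ 𝔹 and η𝔹 ⊂ ℰ ⊂ 2𝔹. By (c), d° ∈ 𝒦.

In each round take central points c of 𝒦 and e of ℰ. Obtain w′ = w(c) and w = w(c + ηe). Mark w if

$$w'\cdot c>-\eta^2,\qquad w\cdot c>-\eta^2,\qquad \max_{d\in\mathcal K}w\cdot d<\rho .\tag{1}$$

Then update both bodies. Stop as soon as 0 is in the convex hull of the returned vectors.

*Rounds without a mark.* If the first or second inequality of (1) fails, 𝒦 loses at least a third of its volume.

If the third fails, choose d̂ ∈ 𝒦 with w·d̂ ≥ ρ. By (b), w·c ≤ −ηw·e ≤ 2η. Contract the new 𝒦 towards d̂ with ratio 1 − 1/(6k). The image lies in the old 𝒦, and on it

$$w\cdot d\ge3\eta-\eta^2\ge w\cdot c .$$

The image thus has at most 2/3 of the old volume. Since (1 − 1/(6k))^k ≥ 5/6, the new 𝒦 has at most 4/5 of the old volume.

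There are consequently at most 2k ln(1/η)/ln(5/4) ≤ 9k ln(1/η) rounds without a mark.

*Rounds with a mark.* Since d° ∈ 𝒦, condition (c) shows that every marked vector lies in V. By (b) and (1), ρ|Πc| < η². Hence

$$\eta\,w\cdot e=w\cdot(c+\eta e)-w\cdot c\le-\rho\eta|\Pi e|+2\eta^2 .\tag{2}$$

Suppose that some vectors have been marked earlier. Their convex hull does not contain 0. Let x be the unit vector towards its point of least norm. Then x ∈ V, x ∈ ℰ, and x·d ≥ −η on ℰ.

Contract ℰ towards x with ratio 1 − 1/(4k). The image has at least 3/4 of the volume, and x·d ≥ 1/(4k) − η on it. Since e is central,

$$|\Pi e|\ge x\cdot e\ge\frac1{4k}-\eta\ge\frac1{6k}.$$

Now (2) gives w·e ≤ −η, whereas w·d ≥ −η on the new ℰ. So ℰ loses at least a third of its volume. There are consequently at most 1 + k ln(2/η)/ln(3/2) rounds with a mark.

In all there are at most 12k ln(2/η) rounds, with two calls in each. ∎

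**Lemma 4.** *Suppose that a vertex z\* of Z\* and the value v are given. Then O(m log Γ) optimal basic solutions of the subproblem, all with z = z\*, supply primal columns which make f = v.*

**Proof.** Represent a primal column obtained at z\* by the vector γ ∈ ℝ^{m+1} for which γ·(1, s) = F_i(s) − v.

By Lemma 1(a), γ has a common denominator at most Δ². The artificial variables of a basic solution are at most NΔ². Hence |F_i(0)|, |v| and the norm of the gradient of F_i are each at most N²Δ³. Thus |γ| ≤ Γ³.

Let 𝒞 = {(τ, σ) : 0 ≤ σ ≤ τs̄} be the cone over S. Its 2m defining inequalities have the integer normals (0, e_l) and (s̄_l, −e_l), whose norms are also at most Γ³.

*The oracle.* Given d, let d′ = τ(1, s) be its projection on 𝒞, with s = 0 if τ = 0. Solve the subproblem at (z\*, s) and enter the primal column, with vector γ. Among γ and the 2m normals choose a vector having the least product with d, and call this product −t. Return Γ⁻³ times the chosen vector.

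Let V be the orthogonal complement of {(1, s) : s ∈ S⁰}, with S⁰ as in Lemma 1(c). We verify the conditions of Lemma 3 with k = m + 1 and ρ = Γ⁻¹⁰. Condition (a) is clear.

*Condition (b).* If d ∉ 𝒞, some normal has a negative product with d. If d ∈ 𝒞, then γ·d = τ(φ(z\*, s) − v) ≤ 0. Hence t ≥ 0.

Since every s̄_l ≥ 1, the point d + t(2, 1, …, 1) lies in 𝒞. So |d − d′| ≤ t√(m+4) ≤ Γt/4. By Lemma 1(c),

$$\Gamma^{-3}|\Pi d'|\le\tau\big(v-\varphi(z^*,s)\big)=-\gamma\cdot d'\le t+\Gamma^4t/4 .$$

It follows that |Πd| ≤ Γ⁷t. Thus w·d = −Γ⁻³t ≤ −Γ⁻¹⁰|Πd|.

*Condition (c).* Choose at most m + 1 vertices of S⁰ which span its affine hull. Let s° be their mean, and put d° = Γ⁻¹(1, s°). Then d° ∈ 𝔹 and d° is orthogonal to V.

Every γ and every normal has a nonnegative product with (1, s) for s ∈ S⁰. If such a vector is not in V, its product is positive at one of the chosen vertices. By the bounds on the denominators, that product is at least Δ⁻³. Hence

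$$w\cdot d^\circ\ge\frac{\Gamma^{-4}\Delta^{-3}}{m+1}\ge\rho .$$

*Conclusion.* Lemma 3 yields a nontrivial nonnegative combination of vectors γ_i and normals which equals zero. All normals have positive products with (1, s̄/2), so the weights t_i of the γ_i are not all zero. Multiplying by (1, s) gives Σ t_i(F_i(s) − v) ≤ 0 for every s ∈ S. Therefore f ≤ v. ∎

## 5. THE FINITE PROCESS

The process does not need to know Δ. Let E be the largest absolute value of a datum, rounded up to a positive integer. Trials are made with Γ = 4NE, (4NE)², (4NE)⁴, and so on. A trial has four steps.

**1. Quantities and prices.** Draw π as in Lemma 2. Run the process of section 2 on the perturbed programme, with central rules, fresh copies of the masters and ε = Γ⁻¹⁰. Round as in Lemma 2 to obtain z\*. Obtain s\* by the mirror procedure. Compute φ(z\*, s\*) and take it as the presumed value of v.

**2. Completion.** Apply the procedure of Lemma 4 to the primal master, and its mirror image to the dual master. Break off either procedure when it reaches the number of calls allowed by Lemma 3.

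**3. Safeguard.** Advance the nested scheme described below by ⌈ln Γ⌉ subproblem solutions, resuming it where the previous trial left it. Enter its columns in the masters.

**4. Test.** Stop if f = h.

The *nested scheme* is classical, and serves only to make termination certain. For a fixed s, it minimizes φ(·, s) by Benders' method. It solves the subproblem at a minimizer of the maximum of the dual columns obtained at this s, until φ equals that minimum. The last primal column then touches Ψ = min_Z φ(z, ·) from above at s. The next s maximizes the minimum of these last columns. The scheme ends when Ψ(s) equals that maximum.

**Theorem 3.** *Suppose that in steps 2 and 3 the subproblem returns optimal basic solutions, with ties broken arbitrarily.*

i) *For all real data and all random choices, the process stops after finitely many subproblem solutions. The masters then give optimal solutions of 0-(1) and 0-(2).*

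ii) *For integer data, with N and Δ as in section 3, the expected numbers of primal and dual columns are*

$$O\big(m\log(N\Delta)\big)\qquad\text{and}\qquad O\big(n\log(N\Delta)\big),$$

*with absolute constants. The expected number of subproblem solutions is at most their sum.*

**Proof.** *The cost of a trial.* In step 1, every component of the gradient of a column has absolute value at most 2NE². Every column therefore varies by at most 2N²E³ ≤ Γ³ over its box. By Theorem 2, step 1 uses O(m log Γ) primal and O(n log Γ) dual columns. The same bounds hold for steps 2 and 3 by construction. This is true whether or not Γ is large enough.

*Part i).* It suffices to show that the nested scheme ends with f = h.

The domain of a polyhedral convex function splits into finitely many relatively open convex sets, on each of which the function is affine. An affine minorant which touches the function at one point of such a set touches it on the whole set. Hence an inner loop ends, at the latest, when it visits one of these sets for the second time. The same argument applies to the outer loop and the polyhedral concave function Ψ.

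At the end, the last primal columns give f ≤ Ψ(s), and the dual columns at the final s give h ≥ Ψ(s). So f = h.

*Part ii).* Consider a trial with Γ ≥ 4NΔ. By Lemma 2 and its mirror image, with probability at least

$$1-2N\Delta^3\Gamma^{-4}\ge 3/4$$

the points z\* and s\* are vertices of the sets of optimal quantities and prices. They then form a saddle point, so φ(z\*, s\*) = v. Lemma 4 and its mirror image give f = v = h.

The first such trial has ln Γ ≤ 2 ln(4NΔ). The cost bounds double from one trial to the next. The probability of needing j further trials is at most 4⁻ʲ. Summing the two geometric series proves the bounds. ∎

On the programme of Theorem 1, this process ends after O(log Δ) subproblem solutions in expectation. The original process needs at least Δ/2 iterations to reach accuracy 1, and never ends.

## 6. THE TOTAL NUMBER OF SUBPROBLEM SOLUTIONS IS OPTIMAL

Consider any method, possibly randomized, which knows the dimensions, the boxes and the bounds E, Δ and R. It learns about the programme only through the two columns returned at points of Z × S of its own choice. The subproblem returns optimal basic solutions, and may break ties in the light of earlier requests. The processes of sections 2 and 5 are methods of this kind.

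**Theorem 4.** *There is an absolute constant c > 0 such that the following holds for all m, n ≥ 1.*

i) *Let Δ ≥ 2¹². Suppose that a method finds optimal z and s with probability at least 2/3 on every integer programme admitting this Δ. Then it needs at least c(m+n) log Δ subproblem solutions in expectation on some such programme with N = O((m+n) log Δ).*

ii) *Let R/ε ≥ 32. Finding ε-optimal z and s with probability at least 2/3 requires, in the worst case, at least c(m+n) log(R/ε) subproblem solutions in expectation.*

For Δ ≥ m + n, these programmes have log(NΔ) = O(log Δ). The sum of the bounds of Theorem 3 is then attained in order. Part ii) matches the central rules of Theorem 2.

**Proof.** By symmetry we may assume n ≥ m. We adapt the string-guessing argument of [11] so as to control Δ.

*Functions of one variable.* For a string of signs ω = (ω_1, …, ω_J) put c_0 = 1/2 and

$$c_k=c_{k-1}+\omega_k8^{-k},\qquad V_k(x)=2^{-k}\Big(|x-c_k|-\tfrac14 8^{-k}\Big),\qquad \psi_\omega=\max_{1\le k\le J}V_k .$$

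Since |c_J − c_k| ≤ 8⁻ᵏ/7, we have ψ_ω(c_J) = −16⁻ᴶ/4. Conversely, ψ_ω(x) ≤ 0 implies |x − c_J| ≤ 8⁻ᴶ/4, and this determines ω from x.

Fix ω_1, …, ω_{k−1} and x, and put d = |x − c_{k−1}|. Call the sign ω_k *wrong for x* if |x − c_k| = d + 8⁻ᵏ. At least one of the two signs is wrong.

A wrong sign gives V_k(x) its largest possible value, 2⁻ᵏ(d + (3/4)8⁻ᵏ). For every continuation of ω_1, …, ω_{k−1} and every j > k,

$$V_j(x)\le2^{-k-1}\Big(d+\tfrac87\,8^{-k}\Big),$$

which is smaller. We conclude:

(∗) *If ω_k is wrong for x, then ψ_ω(x) is attained among V_1, …, V_k. It equals the largest value compatible with ω_1, …, ω_{k−1}.*

*The programmes.* Take n strings ω¹, …, ωⁿ, and put ψ(z) = max_i ψ_{ωⁱ}(z_i) and W = 4·16ᴶ. Minimize a single variable y ∈ [0, 2W], with z ∈ [0, 1]ⁿ, subject to

$$y\ge W\big(1+p(z)\big)\qquad\text{for each of the }2nJ\text{ affine pieces }p\text{ of }\psi .$$

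These are the rows of the subproblem, with all components of ū equal to 2. The m joining rows are zero, and all components of s̄ equal 1.

An optimal basic response consists of the constant primal column W(1 + ψ(z)) and the dual column W(1 + p), where p is any piece active at z. These columns vary by at most W/2. The optimal value is at most W − 1. So every 1-optimal z has ψ(z) ≤ 0, and determines all nJ signs.

The data are integers of absolute value at most 2W. Outside the column of y, each row has at most one nonzero entry, and this entry divides W/2.

Consider a nonsingular square subsystem with integer right-hand side. If y occurs in it, then either some row has no z-entry, or two rows have their z-entries in the same column. In both cases y has a denominator at most W, depending only on the submatrix. The z-variables then follow on division by divisors of W. Thus every Δ ≥ W² is admissible.

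*The number of requests.* Draw all signs independently and uniformly. The subproblem keeps a disclosed prefix of each string, and answers a request z as follows.

It selects the first i for which the largest value of ψ_{ωⁱ}(z_i) compatible with the disclosed prefix is greatest.

- If that string is fully disclosed, it answers with an active piece of that string.
- Otherwise it discloses the next sign. If this sign is wrong for z_i, then by (∗) a disclosed piece attains ψ(z), and it answers with that piece. If not, it repeats the selection.

The answers depend only on disclosed signs. Each disclosure ends the request with conditional probability at least 1/2. Hence the expected number of disclosed signs is at most twice the expected number of requests.

If a sign remains undisclosed, the output is 1-optimal with conditional probability at most 1/2. A success probability of 2/3 therefore requires all nJ signs to be disclosed with probability at least 1/3. So the expected number of requests is at least nJ/6, and this holds for at least one choice of the strings.

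For i), take the largest J with W² ≤ Δ. For ii), take the largest J with W/2 ≤ R/ε, and multiply the costs by ε. ∎

## 7. CONCLUSIONS

Simplex multipliers, announced simultaneously, do not give a finite double decomposition. Central prices and quantities give each master a column bound proportional to its own dimension, and the sum of the two bounds is optimal in order. With the steps of section 5 the process is finite for all real data, and the separation extends to exact solutions of integer programmes of the form 0-(1), meaning linear programmes with integer data. If D is block-diagonal, every subproblem solution still splits into independent blocks.

Three limitations should be noted.

- The bound for exact solutions is an expectation and requires integer data. For real data we prove finite termination, and give a rate only for approximate solutions.
- The lower bound concerns the sum of the two counts.
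- We have not estimated the arithmetic work of the masters. Central points can be found with high probability by random sampling [7], but they are more expensive than simplex multipliers.

## NOTES

[1] T. O. M. Kronsjö, Centralization and decentralization of decision making, *R.I.R.O.* 2, No. 10 (1968), 73–113. D. Pigot, Double décomposition d'un programme linéaire, *Actes de la 3e Conférence Internationale de Recherche Opérationnelle*, Dunod, 1964, 72–78.

[2] T. J. Van Roy, Cross decomposition for mixed integer programming, *Math. Programming* 25 (1983). K. Holmberg, On the convergence of cross decomposition, *Math. Programming* 47 (1990).

[3] B. A. Cox, Decomposition of large scale linear programming problems containing both linking variables and constraints via accuracy certificates, arXiv:2003.01562. A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Math. Oper. Res.* 35 (2010).

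[4] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong, An improved cutting plane method for convex optimization, convex-concave games and its applications, STOC 2020, arXiv:2004.04250, Theorem 1.3.

[5] I. Fomin and A. V. Gasnikov, Saddle-point problems with a low-dimensional block do not need accurate inner solves, arXiv:2609.32441.

[6] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988. D. Dadush, L. A. Végh and G. Zambelli, On finding exact solutions of linear programs in the oracle model, arXiv:2606.11820.

[7] The method of centres of gravity is due to A. Yu. Levin and to D. J. Newman (1965). B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* 10 (1960). D. Bertsimas and S. Vempala, Solving convex programs by random walks, *J. ACM* 51 (2004).

[8] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, New variants of bundle methods, *Math. Programming* 69 (1995).

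[9] K. Mulmuley, U. Vazirani and V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica* 7 (1987). A. Klivans and D. Spielman, Randomness efficient identity testing of multivariate polynomials, STOC 2001.

[10] S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme and J. Schneider, Contextual recommendations and low-regret cutting-plane algorithms, NeurIPS 2021.

[11] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983. G. Braun, C. Guzmán and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, *IEEE Trans. Inform. Theory* 63 (2017).
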